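\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\Alog}{\mathcal{A}log}
\newcommand{\Flog}{\mathcal{F}log}
\newcommand{\Slog}{\mathcal{S}log}
\newcommand{\st}{\medskip\noindent}

\begin{document}
\begin{frontmatter}

\title{The Price of the Vicious Circle Principle:\\ Tight Bounds for Encoding Company Control with Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In $\Flog$ and $\Slog$, control over $n$ companies is defined by $n$ ground rules over $n$ atoms. Under the Vicious Circle Principle of $\Alog$ this program can be inconsistent. We determine the cost of rewriting it. We consider encodings that work for shareholdings of any size and read them only through comparisons of boundedly many sums and polynomial tests on boundedly many inputs. With $s$ aggregate atoms whose conditions have width $k$, the least number of atoms is $\Theta(kn(n/\log s)^{1/k})$, for $n^3\le s\le 2^{n/2}$ and $1\le k\le\log(n/\log s)$. For such encodings, $O(n)$ atoms force exponentially many aggregates, and polynomial size forces $\Omega(n^2/\log n)$ atoms at width one. The lower bounds are unconditional and allow disjunction, a built-in order and any number of answer sets.
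\end{abstract}
\end{frontmatter}

\section{Introduction}

Extensions of Answer Set Prolog by aggregates disagree about recursion. Gelfond and Zhang \cite{GZ14,GZ18,GZ19} base their language $\Alog$ on the Vicious Circle Principle (VCP): a set has to be completely constructed before an aggregate of it is used to derive anything. They compare $\Alog$ with the languages of Faber et al.\ \cite{FPL11} and of Son and Pontelli \cite{SP07}, which they call $\Flog$ and $\Slog$. On the common syntax, the three semantics agree for aggregate stratified programs \cite[Propositions 7 and 9]{GZ18}. This paper is about what happens beyond that class. We use the single-source form of a standard example of recursive aggregation \cite{MPR90}.

\begin{example}[Company Control]\label{e1}
Each company $v\in[n]=\{1,\dots,n\}$ has issued $2Q-1$ shares. Company $u\in\{0,\dots,n\}$, $u\ne v$, holds $x_{uv}$ of them. Company $0$ controls $v$ if it holds a majority of $v$ together with the companies it controls. This is expressed by the $n$ rules
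\begin{equation}\label{natural}
ctl(v)\leftarrow sum\{x_{0v};\ x_{uv}:ctl(u)\ (u\in[n]\setminus\{v\})\}\ge Q .
\end{equation}
The aggregates are monotone, so in $\Flog$ and $\Slog$ the only answer set is the intended least fixpoint.
\end{example}

\begin{example}[Cross-Ownership]\label{e2}
Let $n=2$, $Q=51$, $x_{01}=x_{12}=60$, $x_{21}=10$ and $x_{02}=0$. Only $\{ctl(1),ctl(2)\}$ satisfies rules (\ref{natural}). The $\Alog$ reduct with respect to this set consists of $ctl(1)\leftarrow ctl(2)$ and $ctl(2)\leftarrow ctl(1)$. Hence there is no $\Alog$ answer set.
\end{example}

Such inconsistency is an intended effect of VCP, and the programmer is expected to reformulate the definition. In Example 8 of \cite{GZ18}, for instance, one inequality added to a set name removes the circle. One may therefore hope to extend the equivalence results to recursive programs by a rewriting that keeps the number of atoms, or at least the arities of the predicates. The number of atoms matters because the solver of \cite{GZ18} branches on them.

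We show that this is impossible for company control, and we find the exact order of the cost. Our encodings read the shareholdings through sums and through local tests, as defined in Section \ref{syntax}, and must be correct for numbers of any size. Otherwise they are arbitrary $\Alog$ programs. The \emph{width} of an aggregate is, roughly, the number of atoms in one of its conditions. For such encodings:
\begin{itemize}
\item With $O(n)$ atoms, $2^{\Omega(n)}$ aggregate atoms are necessary.
\item With at most $n^C$ aggregate atoms, for a constant $C\ge3$, the least number of atoms is $\Theta(n^2/\log n)$ at width one, $\Theta(n(n/\log n)^{1/k})$ at constant width $k$, and $\Theta(n\log n)$ at unrestricted width.
\item In the corresponding class of programs with variables, unary defined predicates do not suffice, while binary ones do.
\end{itemize}

Section \ref{syntax} defines encodings. Section \ref{lower} states the lower bound and Section \ref{upper} gives a matching construction. Section \ref{vars} treats programs with variables. Earlier work is discussed in Section \ref{comp}, and Section \ref{concl} concludes. All proofs are in the appendix. Logarithms are to base $2$.

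\section{Syntax and Semantics of Encodings}\label{syntax}

\subsection{Syntax}

Fix $n$. The \emph{input variables} are $Q$ and the $x_{uv}$. An \emph{input} $x$ assigns integers to them. It is \emph{legal} if all values are nonnegative and $\sum_u x_{uv}\le 2Q-1$ for every $v\in[n]$. For legal $x$, let $K(x)$ be the least set $K\subseteq[n]$ that is \emph{closed}, meaning that
\[
x_{0v}+\sum_{u\in K\setminus\{v\}}x_{uv}\ge Q \quad\mbox{implies}\quad v\in K .
\]

We work with ground programs in which the input variables are left as parameters and all facts describing the input have been evaluated.

A \emph{test} is a comparison $\lambda\odot0$, where $\lambda$ is an integer polynomial in the input variables and $\odot$ is one of $<,\le,=,\ne,\ge,>$. A \emph{condition} is a finite set of regular atoms and tests. A \emph{sum term} is an expression
\[
sum\{\ell_1:C_1;\dots;\ell_r:C_r\},
\]
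where the $C_i$ are conditions and the $\ell_i$ are affine functions of the input variables with integer coefficients. Empty conditions are omitted. Cardinalities are the case $\ell_i=1$.

An \emph{aggregate atom} has the form $R(\sigma_1,\dots,\sigma_j)$, where the $\sigma_i$ are sum terms and $R\subseteq\mathbb{Z}^j$ is an arbitrary relation. It is \emph{ordinary} if it has the form $\sigma\odot0$ and contains no tests. The aggregate atom in (\ref{natural}) is ordinary, since $-Q$ can be moved into the sum.

A \emph{rule} has a possibly empty disjunction of regular atoms as its head. Its body consists of regular and aggregate atoms, possibly preceded by $not$. A \emph{program} is a finite set of rules. Classical negation may be used if $p$ and $\neg p$ are counted as two atoms.

\begin{definition}[Width and Boundedness]
The \emph{width} of a sum term is the largest number of regular atoms in one of its conditions. The width of an aggregate atom is the total width of its sum terms. The width of a program is the largest width of its aggregate atoms. A program is \emph{$c$-bounded} if each aggregate atom has at most $c$ sum terms and each test mentions at most $c$ input variables.
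\end{definition}

Some bound of this kind is needed, since an arbitrary relation applied to all the inputs could simply return the answer. Programs whose aggregate atoms are ordinary are $1$-bounded. We do not limit the length of a sum or the number of aggregate atoms in a rule.

\subsection{Semantics}

Let $S$ be a set of regular atoms and $x$ an input. A condition is \emph{true} if its atoms belong to $S$ and its tests hold at $x$. The value of a sum term is the total of the $\ell_i(x)$ over its true conditions. This determines the truth values of aggregate atoms.

As in \cite[Definitions 1 and 2]{GZ18}, the \emph{aggregate reduct} with respect to $S$ is formed in two steps. First, rules containing a false aggregate literal are deleted. Then each remaining aggregate literal is replaced by the regular atoms of all its true conditions. $S$ is an \emph{answer set at $x$} if it is an answer set of this aggregate-free program.

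\begin{definition}[Encoding]
A program is an \emph{encoding} for $n$ companies if at every legal input $x$ it has an answer set, and all its answer sets $S$ at $x$ satisfy
\[
\{v\in[n]:ctl(v)\in S\}=K(x).
\]
\end{definition}

The encoding may depend on $n$ in any way, so any built-in relation on the companies is available to it. By its \emph{number of atoms} we mean the number of distinct regular atoms in it. This number is at least $n$.

\section{The Lower Bound}\label{lower}

\begin{proposition}[Lower Bound]\label{p1}
Let $c\ge1$ and $N=n-c\ge2$. Suppose that a $c$-bounded encoding for $n$ companies has $m$ atoms, at most $s\ge1$ distinct aggregate atoms, and width at most $k$. Put
\[
b=\big\lceil\log\big(sN(2N+1)^c\big)\big\rceil,\qquad T=\frac{N}{2eb}.
\]
Then $\sum_{i\le kN}\binom{m}{i}\ge T^N$. In particular:
\begin{enumerate}
\item $m\ge N\log T$, whatever the width;
\item $m\ge \frac{kN}{e}\,T^{1/k}$ if $1\le k\le\log T$.
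\end{enumerate}
\end{proposition}

The number of aggregate-free rules plays no role in this bound.

The proof rests on one feature of VCP. The reduct evaluates each aggregate only at the candidate answer set $S$, whereas $\Flog$ and $\Slog$ also evaluate it at subsets of $S$. Suppose that the companies are acquired one at a time, each by the smallest possible majority. Then the sums at the single set $S$ must reveal, for every company, the exact set of its predecessors. This requires $S$ to store the order of acquisition in a form that conditions of width $k$ can read.

\begin{corollary}[Linearly Many Atoms]\label{c1}
For fixed $c$ and $C$, every $c$-bounded encoding with at most $Cn$ atoms has $2^{\Omega(n)}$ distinct aggregate atoms.
\end{corollary}

To handle arbitrary relations $R$ we use Ramsey theory, and with it very large inputs. For ordinary aggregates this is unnecessary.

\begin{proposition}[Size of the Inputs]\label{p2}
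Suppose that all aggregate atoms are ordinary, and that in each of them the absolute values of all coefficients and constants add up to at most $H\ge1$. Then Proposition \ref{p1} holds with $c=1$ even if the program is required to be correct only on legal inputs whose values are at most $(4H+1)^{n^2}$.
\end{proposition}

\section{An Optimal Encoding}\label{upper}

The encoding guesses a coarse rank for each company and writes it with $k$ digits. Companies of equal rank are left unordered by the guess. For them, VCP itself checks that the supports are not circular.

Let $k\ge1$ and $1\le\beta\le n$ be integers, and put $t=\lceil n/\beta\rceil$ and $d=\lceil t^{1/k}\rceil$. Represent the \emph{ranks} $j\in\{0,\dots,t-1\}$ by distinct strings $j_1\dots j_k$ over $[d]$. A family $\mathcal U$ of subsets of $[n]$ is \emph{$\beta$-universal} if, whenever $Y\subseteq X\subseteq[n]$ and $|X|\le\beta$, some $A\in\mathcal U$ satisfies $A\cap X=Y$. Fix such a family, and let
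\[
C(u,j)=\{first(u,j_1),\ digit(u,2,j_2),\dots,digit(u,k,j_k)\}.
\]
The program $E(k,\beta)$ consists of the following rules, for all $u,v\in[n]$, $i\in[k]$, $a\in[d]$, ranks $j$, and $A\in\mathcal U$:
\begin{align}
digit(u,i,a)&\leftarrow \{not\ digit(u,i,a'):a'\ne a\}\label{r1}\\
first(u,a)&\leftarrow digit(u,1,a),\ ctl(u)\label{r2}\\
ctl(v)&\leftarrow sum\{x_{0v};\ x_{wv}:C(w,h)\ ((w,h)\in W_{v,j,A})\}\ge Q\label{r3}\\
&\leftarrow not\ ctl(v),\ sum\{x_{0v};\ x_{wv}:ctl(w)\ (w\ne v)\}\ge Q.\label{r4}
\end{align}
Here $W_{v,j,A}$ is the set of pairs of a company $w\in[n]\setminus\{v\}$ and a rank $h$ such that either $h<j$, or $h=j$ and $w\in A$.

\begin{proposition}[Correctness and Size]\label{p3}
$E(k,\beta)$ is a non-disjunctive encoding of width at most $k$ with ordinary aggregate atoms. It has $n((k+1)d+1)$ atoms. For a suitable $\mathcal U$ it has at most
\[
n\big((k+1)d+1+t\lceil2^\beta\beta\ln(2n)\rceil\big)
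\]
rules.
\end{proposition}

The two bounds together give the main result.

\begin{proposition}[Exact Trade-off]\label{p4}
Fix $c\ge1$. Let $n$ be sufficiently large, let $n^3\le s\le2^{n/2}$, and put $\tau=n/\log s$. The least number of atoms in a $c$-bounded encoding with at most $s$ aggregate atoms and width at most $k$ is
\[
\Theta\big(kn\,\tau^{1/k}\big)\ \mbox{ if }1\le k\le\log\tau,
\qquad
\Theta\big(n\log\tau\big)\ \mbox{ if }k>\log\tau .
\]
The implied constants depend only on $c$. The upper bounds are attained by non-disjunctive programs with at most $s$ rules and ordinary aggregate atoms.
\end{proposition}

Thus, in this range, disjunction, tests and arbitrary arithmetic on the values of sums save at most a constant factor.

\section{Programs with Variables}\label{vars}

Now let the input be given by the facts $owns(u,v,x_{uv})$ and $quota(Q)$. The aggregate $sum$ adds up the first coordinates of a set of tuples.

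\begin{definition}[Admissible Program]
An \emph{admissible program} is a finite set of finite $\Alog$ rules with variables of two sorts, companies and integers. It may use arbitrary built-in relations on companies and, outside set names, arbitrary built-in relations on integers. We require the following.
\begin{enumerate}
\item \emph{Defined} predicates, i.e.\ those occurring in heads, have only company arguments.
\item The aggregates are $card$ and $sum$, and $sum$ is applied to tuples whose first coordinate is an integer.
\item A bound integer variable is the last argument of an input atom in its set name. A free integer variable is either the last argument of an input atom in the positive body, or is assigned there by an atom $f\{\dots\}=V$. In the latter case it occurs in no set name.
\item Inside set names, integers are compared only by $<,\le,=,\ne,\ge,>$, applied to terms built with $+,-,\times$.
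\end{enumerate}
The program \emph{defines company control} if, for every $n$ and every legal input $x$, it has an answer set, and all its answer sets $S$ satisfy $\{v\in[n]:ctl(v)\in S\}=K(x)$.
\end{definition}

\begin{example}[Binary Predicates Suffice]\label{e3}
The following admissible program defines company control.
\begin{verbatim}
use(U,V) or skip(U,V) :- owns(U,V,W).
ctl(0).
ctl(V) :- quota(Q),
          sum{W,U : owns(U,V,W), use(U,V), ctl(U)} >= Q.
:- not ctl(V), quota(Q),
   sum{W,U : owns(U,V,W), ctl(U)} >= Q.
\end{verbatim}
The constraint makes the set of controlled companies closed, and minimality excludes companies outside $K(x)\cup\{0\}$. To obtain an answer set, list $0$ and then the members of $K(x)$ in an order of acquisition. Choose $use(u,v)$ exactly when $u$ precedes $v$ in this list.
\end{example}

Deleting the first rule, the atom $use(U,V)$ and the constraint gives the usual $\Flog$ program, whose only defined predicate is unary. In $\Alog$ the extra argument cannot be avoided.

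\begin{proposition}[Arity]\label{p5}
If an admissible program defines company control, then for some $\varepsilon>0$ its defined predicates have $\Omega(n^{1+\varepsilon})$ ground instances. In particular, one of them has arity at least two.
\end{proposition}

The same proof applies when companies are named by $r$-tuples of objects. The $\Flog$ program then has one $r$-ary defined predicate, and every admissible $\Alog$ program needs arity greater than $r$.

\section{Comparison with Other Work}\label{comp}

Alviano and Leone \cite{AL15} translate $\Alog$ programs into the $\Flog$-style semantics with linear overhead. Our results concern the reverse direction, where the overhead in atoms turns out to be superlinear. Cabalar et al.\ \cite{CFSS19} characterize $\Alog$ aggregates by propositional formulas. Vanbesien et al.\ \cite{VBD22} identify the semantics, for positive conditions, with the least precise three-valued treatment of aggregates considered by Pelov et al. Proposition \ref{p4} can be read as a measure of that loss of precision.

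Lifschitz and Razborov \cite{LR06} prove a superpolynomial lower bound for translating programs into propositional formulas. It depends on a complexity assumption and forbids new atoms. Our bound is unconditional and counts the new atoms, but it restricts the way in which numbers are accessed. We know of no published superlinear lower bound on the number of atoms in $\Alog$ encodings of a recursive aggregate.

Guessing an order of derivation is the idea of level numberings \cite{J06}. Janhunen \cite{J23} extends it to monotone aggregates, using integer levels and auxiliary atoms for each dependency. Example \ref{e3} is a simple instance of this approach. The program $E(k,\beta)$ combines it with coarse ranks and the universal families of \cite{KS73}.

The lower bound uses two known techniques. Gallai's theorem was applied to lower bounds by Chandra, Furst and Lipton \cite{CFL83}. Counting zero patterns of polynomials by linear independence is due to R\'onyai, Babai and Ganapathy \cite{RBG01}.

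\section{Conclusion and Future Work}\label{concl}

For encodings that access shareholdings through sums and local tests, we determined up to a constant factor how many atoms are needed to comply with VCP. For admissible programs, no rewriting of recursive sums into $\Alog$ preserves arities.

The proof needs shareholdings that vary over a large range. It says nothing about recursion through $card$ alone, or about shareholdings bounded by a polynomial in $n$. Proposition \ref{p5} does not cover programs that store integers in defined predicates or use the value of one aggregate inside another. We leave these cases open.

\section{Appendix}

\subsection{Proof of the Lower Bound}

Fix an encoding $\Pi$ as in Proposition \ref{p1}. Call the companies $N+1,\dots,n$ \emph{subsidiaries}. We use the following parameters, listed in this order:
\begin{itemize}
\item $z_{uv}$, for distinct $u,v\in[N]$;
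\item $z_{av}$, for a subsidiary $a$ and $v\in[N]$;
\item $z_Q$.
\end{itemize}
We also write them as $z_1,\dots,z_P$. Note that $P\le n^2$.

For a linear order $\pi$ on $[N]$, define a linear map $z\mapsto I_\pi(z)$ into the space of inputs. Put $Q=z_Q$. For a subsidiary $a$, put $x_{0a}=z_Q$ and $x_{ua}=0$ for $u\ge1$. For $v\in[N]$, put $x_{uv}=z_{uv}$ for $u\in[n]\setminus\{v\}$, and
\begin{equation}\label{tight}
x_{0v}=z_Q-\sum_{a>N}z_{av}-\sum_{u<_\pi v}z_{uv}.
\end{equation}
Let $e_v$ be the unit vector of the input variable $x_{0v}$.

\begin{lemma}[Tight Inputs]\label{l1}
Let $z$ be a vector of positive integers and $\delta\ge0$ an integer, with $z_Q>\delta+z_1+\dots+z_{P-1}$. For every $v\in[N]$, the input $x=I_\pi(z)-\delta e_v$ is legal. If $\delta=0$ then $K(x)=[n]$. If $\delta>0$ then $v\notin K(x)$.
\end{lemma}

\noindent Proof. All values are nonnegative. The listed holdings in $w\in[N]$ total at most $z_Q+\sum_{u>_\pi w}z_{uw}<2z_Q$, and those in a subsidiary total $z_Q$. So $x$ is legal.

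The subsidiaries are controlled directly. If $\delta=0$, then by (\ref{tight}) the other companies are acquired in the order $\pi$.

If $\delta>0$, consider the set consisting of the subsidiaries and the predecessors of $v$. Together with company $0$, it holds $Q-\delta$ shares of $v$, and at most $Q-z_{vw}$ shares of each $w>_\pi v$. Hence it is closed, and it does not contain $v$. \hfill$\Box$

\st A \emph{box of side $B$} is a set $\prod_{i\le P}\{A_i,\dots,A_i+B\}$.

\begin{lemma}[Fixing the Tests]\label{l2}
Truth values can be assigned to the tests of $\Pi$ so that the following holds. For every $B$ there is a box of side $B$ such that, for all $z$ in the box, all $\pi$, all $v\in[N]$ and all integers $0\le\delta\le B$:
\begin{enumerate}
\item $z$ and $\delta$ satisfy the hypothesis of Lemma \ref{l1};
\item every test has its assigned value at $I_\pi(z)-\delta e_v$.
\end{enumerate}
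\end{lemma}

\noindent Proof. Order the monomials in $\delta,z_1,\dots,z_P$ lexicographically, with later variables more significant.

Consider a test $\lambda\odot0$. Let $\Lambda(z)$ be the polynomial obtained by substituting $I_\pi(z)$ into $\lambda$, but with the last sum in (\ref{tight}) omitted. It does not depend on $\pi$.

Suppose that $\lambda$ mentions $x_{0w}$, where $w\in[N]$. It mentions at most $c-1$ other variables, so there is a subsidiary $a(w)$ such that it does not mention $x_{a(w)w}$. The parameter $z_{a(w)w}$ then enters $\Lambda$ only through $x_{0w}$. Therefore $\lambda(I_\pi(z)-\delta e_v)$ is obtained from $\Lambda$ by the substitutions
\[
z_{a(w)w}\ \mapsto\ z_{a(w)w}+\sum_{u<_\pi w}z_{uw}+\delta\,[w=v],
\]
one for each such $w$. Here $[\cdot]$ is $1$ if the enclosed statement holds and $0$ otherwise.

Each substitution adds only less significant variables. So if $\Lambda\ne0$, the resulting polynomial has the same leading term as $\Lambda$, and this term does not contain $\delta$. If $\Lambda=0$, the result is $0$. Assign to the test the value determined by the sign of the leading coefficient of $\Lambda$, taken to be $0$ if $\Lambda=0$.

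Only finitely many polynomials arise in this way. In each of them, the ratio of any other monomial to the leading one is at most $\mu/z_i$, for some $i$ and some monomial $\mu$ in $\delta,z_1,\dots,z_{i-1}$, provided that all $z_j\ge1$. Given $B$, choose $A_1,A_2,\dots,A_P$ successively, each large enough relative to $B$ and the earlier ones. Then the leading terms determine all signs on the box, and the hypothesis of Lemma \ref{l1} holds. \hfill$\Box$

\st From now on, aggregate atoms are evaluated with the tests fixed to these values. The values do not depend on $B$ or $\pi$.

For an aggregate atom $\alpha$ and a set $S$ of atoms, the vector of values of the sum terms of $\alpha$ is now an affine function $M_{\alpha,S}\,x+h_{\alpha,S}$ of the input. Identify $S$ with a vector in $\{0,1\}^m$. The truth value of a condition is then zero or the product of the coordinates of its atoms. Hence:
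\begin{equation}\label{degree}
\parbox{0.82\textwidth}{the entries in row $i$ of $M_{\alpha,S}$ are polynomials in $S$ whose degree is at most the width of the $i$-th sum term of $\alpha$.}
\end{equation}

For $v\in[N]$, let $M^v_{\alpha,S}$ be the matrix with columns indexed by $u\in[N]$ whose column $u$ is the column of $M_{\alpha,S}$ belonging to $x_{uv}$. Its column $v$ is zero.

\begin{definition}[Exposure]
The atom $\alpha$ \emph{exposes} $v$ at $(S,\pi)$ if the characteristic vector of $\{u:u<_\pi v\}$ lies in the rational row space of $M^v_{\alpha,S}$.
\end{definition}

\begin{lemma}[Hidden Changes]\label{l3}
If $\alpha$ does not expose $v$ at $(S,\pi)$, then there is $\xi\in\mathbb{Q}^P$ with $M_{\alpha,S}I_\pi(\xi)=-M_{\alpha,S}e_v$.
\end{lemma}

\noindent Proof. Write $M=M_{\alpha,S}$. If there is no such $\xi$, then some rational row vector $\mu$ satisfies $\mu MI_\pi=0$ and $\mu Me_v=1$. For $u\in[N]\setminus\{v\}$, the map $I_\pi$ sends the unit vector of $z_{uv}$ to the unit vector of $x_{uv}$ minus $[u<_\pi v]\,e_v$. So the entry of $\mu M$ at $x_{uv}$ equals $[u<_\pi v]$. Thus $\alpha$ exposes $v$, a contradiction. \hfill$\Box$

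\st We use Gallai's theorem in its finite form \cite[Section 2.3]{GRS90}. \emph{For every finite $F\subseteq\mathbb{Z}^P$ and every $r$ there is $B_0$ such that every $r$-coloring of a box of side $B_0$ has a monochromatic subset $z+\eta F$, where $z\in\mathbb{Z}^P$ and $\eta$ is an integer with $1\le\eta\le B_0$.}

\begin{lemma}[One Set Exposes the Whole Order]\label{l4}
For every $\pi$ there is a set $S_\pi$ of atoms such that every $v\in[N]$ is exposed at $(S_\pi,\pi)$ by some aggregate atom of $\Pi$.
\end{lemma}

\noindent Proof. For every triple $(\alpha,S,v)$ such that $\alpha$ does not expose $v$ at $(S,\pi)$, choose $\xi_{\alpha,S,v}$ by Lemma \ref{l3}. There are finitely many triples. Let $\Delta\ge1$ be a common denominator of these vectors, and let $F$ consist of $0$ and all $\Delta\xi_{\alpha,S,v}$.

Color $z\in\mathbb{Z}^P$ by the list of truth values of all aggregate atoms, in all sets $S$, at the input $I_\pi(z)$. Let $B_0$ be given by Gallai's theorem for $F$ and the number of possible lists. Take the box of Lemma \ref{l2} for $B=\Delta B_0$. It contains a monochromatic set $z+\eta F$ with $1\le\eta\le B_0$, and it contains $z$ because $0\in F$. Put $\delta=\eta\Delta$, so that $1\le\delta\le B$.

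By Lemma \ref{l1}, $I_\pi(z)$ is legal. Let $S$ be an answer set of $\Pi$ at this input. Then $ctl(v)\in S$ for all $v\in[n]$. We claim that $S_\pi=S$ works.

Suppose that no aggregate atom exposes $v$ at $(S,\pi)$. Then for every $\alpha$,
\[
M_{\alpha,S}\big(I_\pi(z)-\delta e_v\big)=M_{\alpha,S}\,I_\pi\big(z+\eta\Delta\xi_{\alpha,S,v}\big).
\]
The points $z+\eta\Delta\xi_{\alpha,S,v}$ and $z$ have the same color. So $\alpha$ has the same truth value in $S$ at the inputs $I_\pi(z)-\delta e_v$ and $I_\pi(z)$. By Lemma \ref{l2}, all tests have their assigned values at both inputs.

Hence the two aggregate reducts with respect to $S$ coincide, and $S$ is also an answer set at $I_\pi(z)-\delta e_v$. By Lemma \ref{l1}, this input is legal and $v$ is not controlled in it. This contradicts $ctl(v)\in S$. \hfill$\Box$

\begin{lemma}[Reading a Prefix]\label{l5}
There is a set $\mathcal G$ of at most $2^b$ tuples $(g_u)_{u\in[N]}$ of polynomials in $S$, of degree at most $k$, with the following property. If some aggregate atom exposes $v$ at $(S,\pi)$ and $v$ is not first in $\pi$, then some tuple in $\mathcal G$ satisfies
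\[
g_u(S)\ne0\iff u<_\pi v\qquad(u\in[N]).
\]
\end{lemma}

\noindent Proof. Choose an aggregate atom $\alpha$, a company $v\in[N]$, a nonempty set $I$ of rows of $M^v_{\alpha,S}$, a set $J\subseteq[N]$ of columns with $|J|=|I|$, and bits $(y_w)_{w\in J}$. The last three items can be specified by leaving each of the at most $c$ rows unused or giving it a column and a bit. So there are at most $sN(2N+1)^c\le2^b$ choices.

For each choice, let $D$ be the submatrix of $M^v_{\alpha,S}$ on rows $I$ and columns $J$. Let $D_{w\to u}$ be $D$ with column $w$ replaced by column $u$ of $M^v_{\alpha,S}$, restricted to $I$. Put into $\mathcal G$ the tuple
\[
g_u=\sum_{w\in J}y_w\det D_{w\to u}\qquad(u\in[N]).
\]
Each term of a determinant takes one entry from each row. By (\ref{degree}) and the definition of width, $g_u$ has degree at most $k$.

Now let $\alpha$ expose $v$ at $(S,\pi)$, and let $y\ne0$ be the characteristic vector of the predecessors of $v$. Choose $I$ to index a basis of the row space, choose $J$ so that $D$ is nonsingular at $S$, and take the bits from $y$. Since $y$ is a combination of the rows in $I$, its coefficients are $y_JD^{-1}$. Cramer's rule gives $g_u(S)=y_u\det D$. \hfill$\Box$

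\st \textbf{Proof of Proposition \ref{p1}.} Let $t=\lceil N/b\rceil$. Cut each order $\pi$ into $t$ consecutive blocks, all of size $b$ except possibly the last. Let $\rho_\pi(u)\in[t]$ be the number of the block containing $u$. Each such \emph{block function} arises from at most $b^N$ orders, so there are at least $N!/b^N$ block functions. For each block function $\rho$, fix an order $\pi$ that produces it, and put $S_\rho=S_\pi$.

For $j<t$, the set $\{u:\rho(u)\le j\}$ is the set of predecessors of the element at position $jb+1$. By Lemmas \ref{l4} and \ref{l5}, there are tuples $g^1,\dots,g^{t-1}\in\mathcal G$ such that
\begin{equation}\label{pattern}
g^j_u(S_\rho)\ne0\iff\rho(u)\le j .
\end{equation}
Put $g^t_u=1$, so that (\ref{pattern}) also holds for $j=t$.

There are at most $2^{b(t-1)}\le2^N$ sequences of tuples. Hence a single sequence satisfies (\ref{pattern}) for all $\rho$ in some family $\mathcal R$ of block functions with
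\[
|\mathcal R|\ \ge\ \frac{N!}{(2b)^N}\ \ge\ T^N .
\]

For $\rho\in\mathcal R$, define $G_\rho=\prod_{u\in[N]}g_u^{\rho(u)}$, where the superscript selects the tuple. This polynomial has degree at most $kN$. By (\ref{pattern}), for $\rho,\rho'\in\mathcal R$ we have $G_\rho(S_{\rho'})\ne0$ iff $\rho'(u)\le\rho(u)$ for all $u$. All block functions have the same sum of values, so this happens iff $\rho'=\rho$.

Thus the $G_\rho$ are linearly independent as functions on $\{0,1\}^m$. They lie in the span of the multilinear monomials of degree at most $kN$. Therefore
\[
\sum_{i\le kN}\binom mi\ \ge\ |\mathcal R|\ \ge\ T^N .
\]

The left side is at most $2^m$, which gives item 1. If $1\le k\le\log T$, item 1 gives $m\ge kN$. The left side is then at most $(em/(kN))^{kN}$, which gives item 2. \hfill$\Box$

\st \textbf{Proof of Corollary \ref{c1}.} For large $n$ we have $N\ge n/2$. Item 1 gives $T\le4^C$, so $b\ge N/(2e4^C)$. Since $b=\log s+O(\log n)$, we get $\log s=\Omega(n)$. \hfill$\Box$

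\st \textbf{Proof of Proposition \ref{p2}.} Correctness of $\Pi$ was used only in Lemma \ref{l4}, so it suffices to reprove that lemma with small inputs. Take $L=4H+1$, $z_i=L^i$ and $\delta=1$. Lemma \ref{l1} applies, and all input values are at most $L^{n^2}$. Let $S$ be an answer set at $I_\pi(z)$.

Suppose that $\alpha$ does not expose $v$ at $(S,\pi)$. The matrix $M=M_{\alpha,S}$ has one row. By Lemma \ref{l3}, either $Me_v=0$ or the linear form $MI_\pi$ is nonzero. In the first case the sum has the same value at $I_\pi(z)$ and at $I_\pi(z)-e_v$.

In the second case, the coefficients of $MI_\pi$ are integers of absolute value at most $H$, because the entries of $I_\pi$ are $0$ or $\pm1$. If $i$ is the last index with a nonzero coefficient, then
\[
|MI_\pi(z)|\ \ge\ L^i-H\sum_{1\le j<i}L^j\ \ge\ \tfrac34L^i\ >\ H\ \ge\ |h_{\alpha,S}|+|Me_v| .
\]
So the sum has the same sign at both inputs.

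In either case $\alpha$ keeps its truth value. If no atom exposed $v$, we would obtain the same contradiction as in Lemma \ref{l4}. \hfill$\Box$

\subsection{Proof of the Upper Bound and the Trade-off}

\noindent\textbf{Proof of Proposition \ref{p3}.} Take $\lceil2^\beta\beta\ln(2n)\rceil$ independent uniformly random subsets of $[n]$. There are at most $(2n)^\beta$ pairs $Y\subseteq X$ with $|X|=\beta$. Each pair is missed by all the subsets with probability less than $(2n)^{-\beta}$. So some outcome serves every such pair, and hence also every pair with smaller $X$. Use it as $\mathcal U$. The counts of atoms and rules are then immediate.

Fix a legal input $x$ and write $K=K(x)$.

\st (a) \emph{Every answer set $S$ is correct.} By (\ref{r4}), the set $\{v:ctl(v)\in S\}$ is closed, so it contains $K$.

By (\ref{r1}), $S$ contains exactly one atom $digit(u,i,a)$ for each $u$ and $i$. Since (\ref{r2}) is the only rule for $first$, at most one condition $C(u,h)$ is true for each $u$. Thus each company contributes at most once to a sum in (\ref{r3}).

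Obtain $S'$ from $S$ by deleting $ctl(u)$ and all $first(u,a)$, for every $u\notin K$. We check that $S'$ satisfies the reduct with respect to $S$. This is clear for the rules coming from (\ref{r1}), (\ref{r2}) and (\ref{r4}). Suppose that $S'$ satisfies the body of a rule coming from (\ref{r3}). The sum in that rule is at least $Q$ in $S$. Every company $w\ge1$ contributing to it has an atom $first(w,a)$ in $S'$, so $w\in K$. As $K$ is closed and shareholdings are nonnegative, $v\in K$. Also $ctl(v)\in S$, so $ctl(v)\in S'$.

By minimality $S'=S$, and hence $\{v:ctl(v)\in S\}=K$.

\st (b) \emph{An answer set exists.} List $K$ so that the predecessors of each $v$, together with company $0$, hold at least $Q$ shares of $v$. Cut the list into consecutive blocks of size $\beta$, the last possibly smaller, and give the blocks the ranks $0,1,\dots$. Give rank $0$ to the companies outside $K$. Let $S$ consist of the $digit$ atoms describing these ranks, together with $ctl(u)$ and the matching atom $first(u,a)$ for each $u\in K$.

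Since $K$ is closed, $S$ satisfies all the rules, and hence its reduct. Let $S'\subseteq S$ satisfy the reduct. Then $S'$ contains all $digit$ atoms of $S$. We show by induction along the list that it contains $ctl(v)$ and the $first$ atom of $v$.

Let $v$ lie in the block $X$ of rank $j$. Choose $A\in\mathcal U$ such that $A\cap X$ is the set of predecessors of $v$ in $X$. In rule (\ref{r3}) for $v,j,A$, the nonempty conditions true in $S$ are exactly those of the predecessors of $v$, each with its own rank. So this rule survives in the reduct, and by induction its body lies in $S'$. Hence $ctl(v)\in S'$, and (\ref{r2}) gives the $first$ atom.

Thus $S'=S$, and $S$ is an answer set. \hfill$\Box$

\st \textbf{Proof of Proposition \ref{p4}.} Note that $\tau\ge2$.

\st \emph{Upper bound.} Let $1\le k\le\log\tau$, and put $\beta=\lfloor(\log s)/4\rfloor$. For large $n$ we have $\beta\ge(\log s)/8$. So $t\le9\tau$ and $d\le18\tau^{1/k}$, and $E(k,\beta)$ has $O(kn\tau^{1/k})$ atoms.

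Since $t\beta\le2n$, it has $O(n^2s^{1/4}\log n)$ rules. This is at most $s$ for large $n$, because $n^2\le s^{2/3}$. Each rule contains at most one aggregate atom.

For $k>\log\tau$, use the program of width $k_0=\lfloor\log\tau\rfloor$. Since $\tau^{1/k_0}\le4$, it has $O(n\log\tau)$ atoms.

\st \emph{Lower bound.} For large $n$ we have $N\ge n/2$ and $b=O(\log s)$. So $T\ge\gamma\tau$, for a constant $0<\gamma\le1$ depending only on $c$.

If $\tau<\gamma^{-2}$, both claimed bounds are $O(n)$, and $m\ge n$ suffices. Otherwise $T\ge\sqrt\tau$, and item 1 of Proposition \ref{p1} gives $m=\Omega(n\log\tau)$ for every width. This settles the case $k>\log\tau$. It also settles the case $\log T<k\le\log\tau$, where $k>\frac12\log\tau$ and so $k\tau^{1/k}\le4\log\tau$. Finally, if $k\le\log T$, item 2 gives $m\ge\gamma kN\tau^{1/k}/e$. \hfill$\Box$

\subsection{Proof for Programs with Variables}

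\noindent\textbf{Proof of Proposition \ref{p5}.} For each $n$ we turn the program into an encoding in the sense of Section \ref{syntax}.

Substitute companies for the free company variables of each rule. This gives $n^{O(1)}$ instances. In each set name, substitute companies for the bound company variables in all possible ways. Evaluate the built-in relations on companies. An input atom now either is false for lack of a corresponding fact, or states that an integer term equals a particular input variable. Use these equations to replace every integer variable that is not assigned by an aggregate with an input variable.

By conditions 2--4 of admissibility, each aggregate term becomes a sum term. It has one element for each surviving substitution of its bound company variables, since distinct substitutions give distinct tuples. The remaining equations and comparisons inside the set name become tests, each mentioning boundedly many input variables.

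The rest of the numerical part of the body is a relation on boundedly many of these sum terms and input variables. An input variable is itself a sum term of width zero. So the whole numerical part is a single aggregate atom. By condition 1, the remaining regular atoms contain no integers.

For any input and any candidate set, at most one choice of the integer variables makes the numerical part of an instance true. If there is one, the reducts of the old and the new rule both contain the regular atoms of the true conditions of all set names in the rule. They differ only by input facts. Hence the answer sets agree on the defined predicates.

We obtain $c$-bounded encodings of width at most $k$ with $s=n^{O(1)}$ aggregate atoms, where $c\ge1$ and $k\ge1$ depend only on the original program. Then $b=O(\log n)$, and $k\le\log T$ for large $n$. Item 2 of Proposition \ref{p1} gives $\Omega(n(n/\log n)^{1/k})$ ground atoms of defined predicates. Finitely many predicates of arity at most one have only $O(n)$ ground atoms. \hfill$\Box$

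\end{document}
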